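# Backward SPDEs reflected at arbitrary barriers: an exact solvability criterion, optimal stopping and harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study backward stochastic partial differential equations reflected at a lower barrier $L$, in a Brownian filtration and with square integrable data. The drift is a monotone, coercive operator of linear growth on the domain of a regular symmetric Dirichlet form, and $L$ is any predictable random field. The constraint is imposed either almost everywhere or quasi-everywhere; in the second case $L$ may live on a set of measure zero. We prove that a solution of finite energy exists *if and only if* the essential supremum, respectively the supremum, of $L^+$ along the stationary Markov process of the form is square integrable. The solution is then unique, and is singled out by a pointwise Skorokhod condition. We deduce an optimal stopping formula for semilinear drifts, and a maximum principle for harvesting a linearly evolving population at a merely measurable price.

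**Keywords:** Reflected backward SPDEs, irregular and thin barriers, Dirichlet forms, optimal stopping, maximum principle.

**MSC(2020):** Primary 60H15. Secondary 35K86, 60G40, 93E20.

## 1 Introduction

Suppose that a population in a region $D\subset\mathbb R^d$ is harvested at the rate $\xi(t,x)\ge0$, so that its density obeys
$$dY=[\tfrac12\Delta Y+\alpha Y-\xi Y]\,dt+\beta Y\,dB(t),\qquad Y=0\text{ on }\partial D. \tag{1.1}$$
At the unit price $h(t,x)$ the expected income is $E\int_0^T\!\int_D h\xi Y\,dx\,dt$. With no common bound on the rates, maximising it is a singular control problem. Problems of this kind led Øksendal, Sulem and Zhang [ØSZ] to the reflected backward SPDE
$$du=-\mathcal A(t,u,Z)\,dt+Z\,dB(t)-\eta(dt,dx),\qquad u(T)=\phi,\qquad u\ge L, \tag{1.2}$$
where the measure $\eta\ge0$ acts only where $u$ touches $L$. In the harvesting problem the barrier is the price. Closed seasons and protected zones make the price discontinuous, and they may be declared at random times. This raises the question of exactly which barriers can be allowed in (1.2).

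The existence and uniqueness theorem of [ØSZ] (Theorem 3.2 of the preprint) treats $\mathcal A=\frac12\Delta u+b(t,u,Z)$, with $b$ Lipschitz and $L$ differentiable once in $t$ and twice in $x$. The strongest extension we know in this direction is due to Qiu and Wei [QW]; see also [FHQ]. They allow quasilinear operators with Lipschitz coefficients. Their barrier must be quasi-continuous and dominated by the solution of an auxiliary equation plus a potential.

Our purpose is to replace these sufficient conditions by a necessary and sufficient one. For uniformly parabolic second order operators on $\mathbb R^d$, with the constraint imposed almost everywhere, it reads
$$\int_{\mathbb R^d}E\Big[\operatorname*{ess\,sup}_{0<t<T}L^+(t,x+W_t)^2\Big]dx<\infty, \tag{1.3}$$
where $W$ is a Brownian motion independent of $B$. Theorem 2.2 goes beyond [ØSZ] and [QW] in three respects.

- The criterion is exact and does not involve the coefficients of $\mathcal A$. Up to the other data, the quantity in (1.3) is comparable to the energy of the solution, with constants independent of the domain and the dimension.
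- The barrier needs no regularity and no compatibility with $\phi$. It may also be imposed on thin sets, such as a random surface or finitely many predictable times.
- Lipschitz continuity of the drift is weakened to continuity, monotonicity, coercivity and linear growth. The Laplacian may be replaced by the generator of any regular symmetric Dirichlet form, which can be nonlocal or degenerate.

Irregular obstacles have a long history for deterministic equations. Minimal solutions go back to Mignot and Puel [MP], and precise versions and thin obstacles to Pierre [P1]. Klimsiak [K1, K2] treats measurable obstacles through reflected BSDEs, for divergence form operators and for semi-Dirichlet forms. For reflected BSDEs themselves see [EKPPQ] and [PX]. Path conditions like (1.3) occur in [EKPPQ], [PX], [K1] and [Q], and forward SPDEs with obstacles are studied in [MS] and [DMZ]. We use ideas from these works, but the pathwise methods available for forward equations do not apply to (1.2). Our theorem does not cover two barriers [YT], or the non-coercive backward equations of [Q].

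Section 2 contains the main theorem, its proof and a comparison theorem. Section 3 gives the optimal stopping formula. In Section 4 we return to harvesting.

## 2 Existence and uniqueness for arbitrary barriers

### 2.1 The equation and the main result

Let $D$ be a locally compact separable metric space and $dx$ a Radon measure with full support. Let $(\mathcal E,V)$ be a regular symmetric Dirichlet form on $K=L^2(D)$; see [FOT]. We write $|\cdot|$ for the norm of $K$ and $\langle\cdot,\cdot\rangle$ for the pairing in $V\subset K\subset V^*$, and we put
$$\|v\|^2=|v|^2+\mathcal E(v,v),\qquad\langle Av,v'\rangle=-\mathcal E(v,v'),\qquad\mathcal C=V\cap C_c(D).$$
Let $(X,P_x)$ be the associated Hunt process, with semigroup $P_t$, resolvent $R_\lambda$ and cemetery $\partial$. All functions vanish at $\partial$. In the *model case*, $D$ is any open subset of $\mathbb R^d$, $V=W^{1,2}_0(D)$, $A=\frac12\Delta$, and $X$ is killed Brownian motion.

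Let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented natural filtration $(\mathcal F_t)$ and predictable $\sigma$-field $\mathcal P$. A *field* is a $\mathcal P\otimes\mathcal B(D)$-measurable function with values in $[-\infty,\infty]$. The predictable processes in $L^2(\Omega\times(0,T))$ with values in $V,K,V^*$ form the spaces $\mathcal V,\mathcal H,\mathcal V^*$.

We assume that $\phi\in L^2(\mathcal F_T;K)$ and that $\mathcal A:\Omega\times[0,T]\times V\times K^m\to V^*$ is predictable and continuous in $(v,z)$. For some constants $c,C_0>0$, $0\le\theta<1$ and a predictable process $\kappa$ with $E\int_0^T\kappa_t^2dt<\infty$, we require:

**(A1)** $\|\mathcal A(t,v,z)\|_{V^*}\le\kappa_t+C_0(\|v\|+|z|)$,

**(A2)** $2\langle\mathcal A(t,v,z)-\mathcal A(t,v',z'),v-v'\rangle\le C_0|v-v'|^2+\theta|z-z'|^2$,

**(A3)** $2\langle\mathcal A(t,v,z),v\rangle+c\|v\|^2\le\kappa_t^2+C_0|v|^2+\theta|z|^2$.

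In this section $C$ denotes constants depending only on $T,c,C_0,\theta$.

Let $\mathbf P$ be the Kuznetsov measure of $X$ and $dx$ [G, Chapter 6]. It is a $\sigma$-finite stationary measure on paths $(X_t)_{t\in\mathbb R}$ that lie in $D$ during one open interval and equal $\partial$ otherwise. On $\{X_s\in D\}$ the law of $X_s$ is $dx$, and given the past the future has law $P_{X_s}$. By stationarity, a fixed time is $\mathbf P$-a.e. not the birth time. In the model case one takes $x+W_t$, with $x$ distributed by Lebesgue measure, and counts each excursion in $D$ as a separate path.

Let $\mathbf E$ denote the integral under $\mathbf Q=P\otimes\mathbf P$. For a field $g$ put
$$N(g)^2=\mathbf E\operatorname*{ess\,sup}_{0<t<T}g^+(t,X_t)^2,\qquad N_\sharp(g)^2=\mathbf E\sup_{0<t\le T}g^+(t,X_{t-})^2. \tag{2.1}$$
For fixed $\omega$ and $(t,x)\in(0,T]\times D$ define
$$g^*(t,x)=\lim_{\varepsilon\downarrow0}\operatorname*{ess\,sup}_{0<r<\varepsilon}g(t-r,X_r),\qquad g^\sharp(t,x)=\lim_{\varepsilon\downarrow0}\sup_{0\le r<\varepsilon}g(t-r,X_r). \tag{2.2}$$
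Both limits are $P_x$-a.s. constant by Blumenthal's law. They define universally measurable functions of $(\omega,t,x)$, equal to $g$ wherever $g$ is continuous in $(t,x)$. Their counterparts along a path are
$$g^*_t=\lim_{\varepsilon\downarrow0}\operatorname*{ess\,sup}_{t-\varepsilon<r<t}g(r,X_r),\qquad g^\sharp_t=\lim_{\varepsilon\downarrow0}\sup_{t-\varepsilon<r\le t}g(r,X_{r-}).$$
These are upper semicontinuous from the left. By Lebesgue's density theorem, $g^*_t\ge g(t,X_t)$ for a.e. $t$.

The barrier $L$ is an arbitrary field. We fix one of two readings of the constraint.

**(AE)** $u\ge L$ holds $dP\,dt\,dx$-a.e. We then write $\bar L=L^*$ and $\bar N=N$.

**(QE)** $u^*_t\ge L(t,X_{t-})$ for *all* $t\in(0,T]$, $\mathbf Q$-a.e. We then write $\bar L=L^\sharp$ and $\bar N=N_\sharp$.

In both cases $\bar N(L)^2=\mathbf E\sup_t(\bar L_t^+)^2$.

**Definition 2.1** A solution of (1.2) is a triple $(u,Z,\eta)$ with the following properties.

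(i) $u\in\mathcal V$ is a $K$-valued adapted process, $Z\in\mathcal H^m$, and $\eta$ is a random Radon measure on $(0,T]\times D$, finite on $(0,T]\times D'$ for compact $D'$. Almost surely, for all $t\in[0,T]$ and $\psi\in\mathcal C$,
$$\langle u(t),\psi\rangle=\langle\phi,\psi\rangle+\int_t^T\langle\mathcal A(r,u,Z),\psi\rangle dr-\int_t^T\langle Z,\psi\rangle dB+\int_{(t,T]\times D}\psi\,d\eta .$$
(ii) The constraint holds.

(iii) Almost surely, $u^*=\bar L$ $\eta$-a.e.

Lemma 2.7 will show that (iii) does not depend on the field chosen to represent $u$. Put
$$\Theta^2=E|\phi|^2+E\int_0^T\kappa_t^2dt,\qquad\|(u,Z)\|^2=E\sup_t|u(t)|^2+\|u\|_{\mathcal V}^2+\|Z\|_{\mathcal H^m}^2.$$

**Theorem 2.2** *Assume (A1)–(A3). In either reading, (1.2) has a solution if and only if $\bar N(L)<\infty$. The solution is unique, $u$ is càdlàg in $K$, and*
$$C^{-1}\big(\Theta+\bar N(L)\big)\le\Theta+\|(u,Z)\|\le C\big(\Theta+\bar N(L)\big). \tag{2.3}$$
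*For two solutions with data $(\phi_i,L_i)$, let $\delta$ denote differences, with $\delta L=0$ where $L_1=L_2$. Then*
$$\sup_tE|\delta u(t)|^2+\|\delta Z\|^2_{\mathcal H^m}\le C\Big(E|\delta\phi|^2+\bar N(|\delta L|)\sum_{i=1}^2\big(\Theta_i+\bar N(L_i)\big)\Big). \tag{2.4}$$

We first solve the problem for drifts $Au+F$ with $F\in\mathcal V^*$. These solutions define a maximal monotone operator, which gives the general case.

### 2.2 Penalisation and a priori estimates

Let $\mathcal W$ consist of the $K$-continuous processes $w\in\mathcal V$ with $dw=G\,dt+\zeta\,dB$, where $G\in\mathcal V^*$ and $\zeta\in\mathcal H^m$. Its norm is given by
$$\|w\|_{\mathcal W}^2=|w(0)|^2+\|w\|^2_{\mathcal V}+\|G\|^2_{\mathcal V^*}+\|\zeta\|^2_{\mathcal H^m}.$$
We use the following standard facts [PR, ØPZ]. Itô's formula holds for $|w|^2$. If $f$ is predictable and uniformly Lipschitz on $K$, with $f(0)\in\mathcal H$, and $F\in\mathcal V^*$, then
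$$dw=-(Aw+F+f(w))\,dt+\zeta\,dB,\qquad w(T)=\phi \tag{2.5}$$
has a unique solution in $\mathcal W$. For $f=0$ we call it $w[F,\phi]$. It satisfies $\|w\|_{\mathcal W}\le C(\|F\|_{\mathcal V^*}+\|\phi\|_{L^2})$, and the forward equation with operator $A$ has the analogous bound. If $F\in\mathcal H$, then
$$w[F,\phi](t)=E\Big[P_{T-t}\phi+\int_t^TP_{r-t}F(r)\,dr\,\Big|\,\mathcal F_t\Big].$$

Call $w\in\mathcal W$ *elementary* if it is a finite sum of real Itô processes multiplied by elements of $\mathcal C$. Such processes are dense in $\mathcal W$: apply $\lambda R_\lambda$, which makes all coefficients $V$-valued, and expand in an orthonormal basis of $V$ contained in $\mathcal C$. One consequence is
$$E|w^+(T)|^2-E|w^+(t)|^2=E\int_t^T\big(2\langle G,w^+\rangle+|1_{\{w>0\}}\zeta|^2\big)dr. \tag{2.6}$$
Indeed, let $\Phi\in C^2$ have $\Phi(0)=\Phi'(0)=0$ and bounded $\Phi''$. Itô's formula for $E\int\Phi(w)dx$ holds for elementary $w$. It extends to $\mathcal W$, and then to $\Phi(r)=(r^+)^2$, because at each step $\Phi'(w)$ converges in $\mathcal H$ and stays bounded in $\mathcal V$.

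For $0\le k\in\mathcal H$ let $Uk=w[k,0]$, with martingale integrand $Z^k$, and put $e(k)=2E\int_0^T\langle k,Uk\rangle dt$. Part (b) below is the classical energy identity for potentials; compare [MS].

**Lemma 2.3** *Let $g$ be a field and $\mathcal G_t=\mathcal F_t\vee\sigma(X_r:r\le t)$.*

*(a) If $\Xi\ge0$ and $g(t,X_t)\le\mathbf E[\Xi|\mathcal G_t]$ on $\{X_t\in D\}$ for a.e. $t$, then $N(g)^2\le4\mathbf E\,\Xi^2$.*

*(b) We have*
$$e(k)=|Uk(0)|^2+E\int_0^T\big(2\mathcal E(Uk,Uk)+|Z^k|^2\big)dt=\mathbf E\Big(\int_0^Tk(t,X_t)dt\Big)^2.$$
*(c) We have*
$$N(Uk)^2\le4e(k),\qquad E\iint g^+k\,dx\,dt\le N(g)\,e(k)^{1/2},\qquad E\operatorname*{ess\,sup}_t|g^+(t)|^2\le N(g)^2.$$

*Proof.* (a) Take a dyadic partition $(t_j)$ of $[0,T]$. Let $\Omega_j\in\mathcal G_{t_j}$ be the event that $t_j$ is the first partition point at which $X$ is in $D$. On $\Omega_j$ the measure $\mathbf Q$ is $\sigma$-finite on $\mathcal G_{t_j}$, so Doob's inequality gives
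$$\mathbf E\big[\operatorname*{ess\,sup}_{t_j<t<T}g^+(t,X_t)^2;\Omega_j\big]\le4\mathbf E[\Xi^2;\Omega_j].$$
Sum over these disjoint events, refine the partition and use monotone convergence.

(b) The first equality is Itô's formula. The second follows from $Uk(t,X_t)=\mathbf E[\int_t^Tk(r,X_r)dr|\mathcal G_t]$ on $\{X_t\in D\}$.

(c) These follow respectively from (a) and (b), from (b) and the Cauchy–Schwarz inequality, and from Fubini's theorem. □

In particular $\|Uk\|_{\mathcal V}^2\le Ce(k)$. For $w\in\mathcal W$ the product rule therefore gives
$$E\int_0^T\!\langle k,w\rangle dt=\langle Uk(0),w(0)\rangle+E\int_0^T\!\big(\mathcal E(Uk,w)+\langle G,Uk\rangle+\langle Z^k,\zeta\rangle\big)dt\le C\|w\|_{\mathcal W}\,e(k)^{1/2}. \tag{2.7}$$
For a field $\ell$ with $\ell^+\in\mathcal H$, equation (2.5) provides solutions of the penalised problems
$$v_n=Uk_n,\qquad k_n=n(\ell-v_n)^+. \tag{2.8}$$

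**Lemma 2.4** *(a) If $N(\ell)<\infty$, then $e(k_n)\le4N(\ell)^2$, and $v_n$ increases to a limit $v$ with $v\ge\ell$ a.e.*

*(b) If $w\in\mathcal W$, then $N(|w|)\le C\|w\|_{\mathcal W}$. There are elementary $w_j\to w$ in $\mathcal W$ such that, $\mathbf Q$-a.e., $w_j(t,X_{t-})\to w_t^*$ uniformly in $t$. Moreover $w^*_t$ is finite and left-continuous, and it is the essential left limit of $w(\cdot,X)$ at $t$.*

*Proof.* Let $\ell^+\in\mathcal H$; in (a) this holds by Lemma 2.3(c). We have $k_n\le k_{n+1}$ on $\{v_n>v_{n+1}\}$, and $\mathcal E(y,y^+)\ge0$ for $y\in V$. Hence (2.6) gives $v_n\le v_{n+1}$.

Suppose that $e(k_n)\le M^2$ for all $n$. Then $N(v)\le2M$ by monotone convergence. Also, (2.7) with a constant process $0\le\psi\in\mathcal C$ shows that $E\iint\psi(\ell-v_n)^+dx\,dt\to0$, so $v\ge\ell$.

Since $v_n<\ell$ where $k_n>0$, we have $e(k_n)\le2E\iint k_n\ell\,dx\,dt$. With Lemma 2.3(c) this proves (a). For $\ell=\pm w$ we use (2.7) instead and obtain $N(\pm w)\le N(v)\le C\|w\|_{\mathcal W}$.

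Finally choose elementary $w_j$ with $\sum_j\|w_j-w\|_{\mathcal W}<\infty$. Then $w_j(\cdot,X)\to w(\cdot,X)$ in $L^\infty(0,T)$, $\mathbf Q$-a.e., and the remaining claims follow. □

A *potential* is a process $v$ which, with some $Z$ and $\eta$, satisfies Definition 2.1(i) for $\mathcal A=Av$ and $\phi=0$. It determines $Z$ and $\eta$, because a continuous martingale of finite variation is constant.

**Lemma 2.5** *Let $0\le k_n\in\mathcal H$ and $e(k_n)\le M^2$. Suppose that $(Uk_n,Z^{k_n},Uk_n(0))$ converges weakly to $(v,Z,v_0)$ in $\mathcal V\times\mathcal H^m\times K$. Then $v$ has a version which is a potential with integrand $Z$, and $v(0)\le v_0$. Its measure satisfies $E\int g\,d\eta\le MN(g)$ for every field $g\ge0$ that is continuous on $[0,T]\times D$.*

*Proof.* Since $e$ is convex, we may pass to convex combinations and assume strong convergence. Write $v_n=Uk_n$. Along a subsequence the following hold a.s.:

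- $v_n\to v$ in $L^2(0,T;V)$;
- $v_n(t)\to v(t)$ for $t$ in a set $\mathbb T\subset(0,T)$ of full measure;
- the stochastic integrals converge uniformly in $K$.

By Lemma 2.3(c) and Fatou's lemma, $v$ is a.s. bounded in $K$ on $\mathbb T$. For $t\in\mathbb T\cup\{0\}$,
$$\int_t^Tk_n\,dr=v_n(t)-\int_t^TAv_n\,dr+\int_t^TZ^{k_n}dB$$
converges in $V^*$. The limits are positive on $\mathcal C$, hence are Radon measures, and they decrease in $t$. Their right limits along $\mathbb T$ define $\eta((t,T]\times\cdot)$ for $t<T$.

It follows that $v$ has weak right limits in $K$ along $\mathbb T$. With $v(T)=0$, these form an adapted version satisfying Definition 2.1(i). Comparing the limit at $t=0$ with its right limit gives $v(0)\le v_0$.

Finally, $k_n\,dt\,dx$ converges vaguely on $[0,T]\times D$ to $\eta+\delta_0\otimes(v_0-v(0))dx$. Fatou's lemma and Lemma 2.3(c) give the last claim. □

### 2.3 Potentials along the paths

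The domination argument in the next lemma is Pierre's [P2]; see also [QW, Lemma 3.3].

**Lemma 2.6** *Let $v$ be a potential. Then $v\ge0$, and for every $\mathcal F_s\otimes\mathcal B(D)$-measurable $h\ge0$,*
$$E\int_Dh\,v(s)\,dx=E\int_{(s,T]\times D}P_{r-s}h(x)\,\eta(dr,dx). \tag{2.9}$$
*Moreover $v\le w$ for some $w\in\mathcal W$, and $N(v)\le C(|v(0)|+\|v\|_{\mathcal V}+\|Z\|_{\mathcal H^m})$.*

*Proof.* By the equation, $\eta((t,T]\times\cdot)$ acts on $\mathcal C$ continuously for the norm of $V$. Such a measure charges no set of zero capacity, and it acts on $V$ by integration of quasi-continuous versions [FOT, Section 2.2]. So the equation holds for all quasi-continuous $\psi\in V$.

Let $0\le f\in\mathcal C$ and $h=\lambda R_\lambda f$. The functions $P_rh$ and $AP_rh=\lambda P_r(h-f)$ are quasi-continuous [FOT, Theorem 4.2.3] and depend continuously on $r$ in $V$. Also $P_rh(x)=h(x)+\int_0^rAP_ah(x)\,da$ for every $x$. Fubini's theorem therefore allows the time-dependent test function $P_{r-s}h$. The terms containing $A$ cancel, leaving
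$$\langle v(s),h\rangle=\int_{(s,T]\times D}P_{r-s}h\,d\eta-\int_s^T\langle Z,P_{r-s}h\rangle dB.$$

Take $\Omega'\in\mathcal F_s$ on which $|v(s)|$ is bounded, and put $y=E[v(s);\Omega']\in K$. The measure $\nu(f)=E[\int_{(s,T]\times D}P_{r-s}f\,d\eta;\Omega']$ satisfies $\nu(\lambda R_\lambda f)=\langle y,\lambda R_\lambda f\rangle$. As $\lambda\to\infty$, $\lambda R_\lambda f\to f$ pointwise and in $K$. Fatou's lemma gives $\nu\le y\,dx$. Then $\nu$ is continuous on $K$, and so $\nu=y\,dx$. This proves $v\ge0$ and, by a monotone class argument, (2.9).

Let $w\in\mathcal W$ solve the forward equation $dw=(Aw-2Av)dt+Z\,dB$ with $w(0)=v(0)$. Then $d(w-v)=A(w-v)dt+d\eta$. The test function $P_{t-r}h$ gives
$$\langle w(t)-v(t),h\rangle=\int_{(0,t]\times D}P_{t-r}h\,d\eta\ge0.$$
Hence $v\le w$, and Lemma 2.4(b) bounds $N(v)$. □

Fix a bounded, strictly positive probability density $\rho$ on $D$. For $s\in[0,T)$ let $Q_s$ be the probability $\rho(X_s)\mathbf Q$, and let $\mathcal G^s_t$ be the completion of $\mathcal F_t\vee\sigma(X_r:s\le r\le t)$. This filtration is generated by two independent right-continuous filtrations, so it is right-continuous. A property of the path after time $s$ holds $Q_s$-a.s. exactly when it holds $\mathbf Q$-a.e. on $\{X_s\in D\}$.

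The next lemma identifies the pointwise condition (iii) with a condition on one-dimensional processes.

**Lemma 2.7** *Let $v$ be a potential with measure $\eta$.*

*(a) Under $Q_s$, the process $v(t,X_t)$, $s\le t\le T$, has a càdlàg modification $S$. It is a nonnegative supermartingale with $S_T=0$, $\sup S\in L^2$ and $S_{t-}=v^*_t$. Let $\Lambda$ be its Doob–Meyer compensator.*

*(b) Consider a Borel relation between countably many functions of the forms $g(t,x)$, $g^*(t,x)$, $g^\sharp(t,x)$. It holds $\eta$-a.e., a.s., if and only if for every $s$ the same relation between $g(t,X_{t-})$, $g^*_t$, $g^\sharp_t$ holds $d\Lambda$-a.e., $Q_s$-a.s.*

*(c) The process $v$ is càdlàg in $K$.*

*Proof.* (a) Let $X^{[t]}$ be the reversed path: $X^{[t]}_r=X_{(t-r)-}$ for $r<t$, and $X^{[t]}_r=X_0$ for $r\ge t$. On the predictable $\sigma$-field $\mathcal P^s$ of the uncompleted filtration define
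$$\mu(\Psi)=E\int_{(s,T]\times D}E_x\big[\Psi_t(\omega,X^{[t]})\rho(X_{t-s})\big]\,\eta(dt,dx).$$
Take $\Psi=\Xi1_{(a,T]}$, where $\Xi\ge0$ is measurable at time $a\ge s$. By the Markov property at $t-a$, the inner expectation for $t>a$ is $P_{t-a}h(x)$, where
$$h(\omega,y)=E_y\big[\Xi(\omega,X^{[a]})\rho(X_{a-s})\big].$$
Here we used that a Hunt process has no fixed discontinuities. By (2.9) and the symmetry of $P_t$,
$$\mu(\Xi1_{(a,T]})=E\int_Dh\,v(a)\,dy=E_{Q_s}[\Xi\,v(a,X_a)]. \tag{2.10}$$
Thus $\mu$ is finite, and $v(a,X_a)$ is a supermartingale with right-continuous mean. Its càdlàg modification equals $v(t,X_t)$ for a.e. $t$. This gives $S_{t-}=v_t^*$ and, since $N(v)<\infty$, also $\sup S\in L^2$.

(b) The right side of (2.10) equals $E_{Q_s}[\Xi(\Lambda_T-\Lambda_a)]$. Hence $\mu=dQ_s\,d\Lambda$ on $\mathcal P^s$ and on its universal completion.

The process $g(t,X_{t-})$ is $\mathcal P^s$-measurable. So is $g_t^*$, because essential suprema of bounded nonnegative functions are limits of $L^p$ norms. The process $g^\sharp_t$ is universally measurable over $\mathcal P^s$ by the projection theorem.

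On the path $X^{[t]}$ these three processes equal $g(t,x)$, $g^*(t,x)$ and $g^\sharp(t,x)$, $P_x$-a.s. So if the relation fails on the set $\Sigma$ of points $(\omega,t,x)$, its path version fails on a set of $\mu$-measure
$$E\int_{(s,T]\times D}1_\Sigma\,P_{t-s}\rho(x)\,\eta(dt,dx).$$
For each $(t,x)$ we have $P_{t-s}\rho(x)>0$ when $s<t$ is close to $t$. Using rational $s$, we obtain (b).

(c) Fix $\omega$ outside a null set. By (a), for $\mathbf P$-a.e. path, $v(r,X_r)$ has one-sided limits along rational $r$ at every time except possibly the birth time. It is dominated by its essential supremum, which lies in $L^2(\mathbf P)$. So these limits exist in $L^2(\mathbf P)$ at every time.

For $a<b$ and $y,y'\in K$, the operator inequalities $0\le P_{b-a}\le I$ give
$$\int|y(X_a)-y'(X_b)|^2d\mathbf P=|y|^2+|y'|^2-2\langle y,P_{b-a}y'\rangle\ge\tfrac12|y-y'|^2.$$
Therefore $v$ has strong one-sided limits along the rationals. By the equation, $\langle v,\psi\rangle$ is right-continuous for $\psi\in\mathcal C$, and (c) follows. □

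We also need a form of the classical theory of Snell envelopes; the argument with $\lambda<1$ is taken from that theory [E]. We use the section and projection theorems of [DM] freely.

On a filtered probability space over $[s,T]$ satisfying the usual conditions, let $H$ be predictable and upper semicontinuous from the left, with $\sup H^+\in L^2$. A *majorant on $[q,T]$* is a nonnegative càdlàg supermartingale $S'$ with $S'_{t-}\ge H_t$ for all $t\in(q,T]$.

**Lemma 2.8** *(a) With $\tau$ ranging over predictable times, the Snell envelope*
$$S_t=\operatorname*{ess\,sup}_\tau E\big[H_\tau^+1_{\{t<\tau\le T\}}\,\big|\,\mathcal G_t\big]$$
*is the smallest majorant on every $[q,T]$.*

*(b) A majorant $S'$ with $S'_T=0$ and $\sup S'\in L^2$ equals $S$ if and only if its compensator is carried by $\{S'_-=H\}$.*

*Proof.* (a) The family is directed upwards. So $S$ is a supermartingale with right-continuous mean, and we take its càdlàg modification. Doob's inequality gives $\sup S\in L^2$. Letting $t\uparrow\tau$ gives $S_{\tau-}\ge H^+_\tau$ on $\{s<\tau\le T\}$, so $S$ is a majorant by predictable section. Any majorant satisfies $S'_t\ge E[S'_{\tau-}1_{\{t<\tau\le T\}}|\mathcal G_t]$, and so dominates $S$.

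(b) Suppose the compensator of $S'$ is carried by $\{S'_-=H\}$. Put $\sigma=\inf\{r\ge t:S'_r\le S_r+\varepsilon\}\le T$. The compensator does not charge $(t,\sigma]$, so $S'_t=E[S'_\sigma|\mathcal G_t]\le S_t+\varepsilon$. Hence $S'=S$.

Conversely, let $\Lambda$ be the compensator of $S$. Fix rationals $q\in[s,T)$ and $\lambda\in(0,1)$, and define
$$\sigma=\inf\{t>q:H_t>\lambda S_{t-}\}\wedge T,\qquad\Pi=(q,\sigma]\cap\{H\le\lambda S_-\},\qquad\Upsilon_t=E\Big[\int_{(t,T]}1_\Pi\,d\Lambda\,\Big|\,\mathcal G_t\Big].$$
The set $\Pi$ is predictable and equals $(q,\sigma)$ or $(q,\sigma]$. The process $\Upsilon_{t-}$ is the predictable projection of $\int_{[t,T]}1_\Pi\,d\Lambda$, so it vanishes on $(q,T]\setminus\Pi$.

Since $S-\Upsilon$ is a nonnegative supermartingale, $\lambda S+(1-\lambda)(S-\Upsilon)$ is a majorant on $[q,T]$. By (a), $\Upsilon_q=0$, so $\Lambda$ does not charge $\Pi$. By upper semicontinuity, every $t$ with $H_t<S_{t-}$ lies in one of these countably many sets $\Pi$. □

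### 2.4 The linear equation

**Proposition 2.9** *Let $\mathcal A=Au+F$ with $F\in\mathcal V^*$, and suppose $\bar N(L)<\infty$. Put $w=w[F,\phi]$ and $H_t=\bar L_t-w_t^*$. Then (1.2) has a unique solution $u=w+v$. Here $v$ is a potential, $v(t,X_t)$ is the Snell envelope of $H$ under every $Q_s$, and*
$$N(v)\le2\bar N(L)+2N(|w|). \tag{2.11}$$
*In reading (AE), $v$ is the increasing limit of (2.8) with $\ell=L-w$, and $(v_n,Z^{k_n})$ converges weakly in $\mathcal V\times\mathcal H^m$ to $v$ and its integrand.*

*Proof.* The process $\bar L_t$ is predictable for $(\mathcal G_t^s)$. In reading (QE) this holds because $t\mapsto\sup_{q<r<t}L(r,X_{r-})$ is adapted and left-continuous. By Lemma 2.4(b), $H$ satisfies the hypotheses of Lemma 2.8.

Condition (i) says that $v=u-w$ is a potential, and then $u_t^*=S_{t-}+w^*_t$. Condition (ii) says that $S$ is a majorant of $H$ for every $s$. In reading (AE) this uses $u_t^*=u(t,X_t)$ and $L_t^*\ge L(t,X_t)$ for a.e. $t$. By Lemmas 2.7(b) and 2.8(b), condition (iii) then says that $S$ is the Snell envelope.

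This proves uniqueness, and (2.11) follows from Lemma 2.3(a) with $\Xi=\sup H^+$. It remains to find a potential that represents the Snell envelopes.

*Reading (AE).* By Lemmas 2.4 and 2.5, $v_n$ increases to a potential $v\ge\ell$. The integrands are bounded and have only one weak limit point. The process $S$ of $v$ is a majorant of $H$.

Let $S'$ be any majorant, so that $S'_r\ge\ell(r,X_r)$ for a.e. $r$. The process $S^n$ of $v_n$ has compensator $\int k_n(r,X_r)dr$. This does not increase between $t$ and $\sigma=\inf\{r\ge t:S^n_r\le S'_r\}\le T$. Hence $S^n_t=E_{Q_s}[S^n_\sigma|\mathcal G^s_t]\le S'_t$. In the limit, and by right-continuity, $S\le S'$.

*Reading (QE).* Let $S^{(s)}$ be the Snell envelope under $Q_s$. For $s\le q<T$, set $S^{(q)}=0$ on $\{X_q=\partial\}$. By the Markov property, $S^{(q)}$ is also a majorant on $[q,T]$ under $Q_s$, with the same compensator. It is bounded there by the martingale closed by $\sup H^+$. Applying both directions of Lemma 2.8(b), we get $S^{(s)}=S^{(q)}$ on $[q,T]$.

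Thus $S^{(s)}_q=y_q(X_q)$ for some $y_q\in L^2(\mathcal F_q;K)$ that does not depend on $s$. Put $y_T=0$. Let $q_n(t)$ be the first point after $t$ in the $n$-th dyadic partition of $[0,T]$, and define the fields
$$g_n(t)=E\big[P_{q_n(t)-t}\,y_{q_n(t)}\,\big|\,\mathcal F_t\big],\qquad g=\sup_ng_n.$$
Then $g_n(t,X_t)=E_{Q_s}[S^{(s)}_{q_n(t)}|\mathcal G^s_t]$ increases to $S^{(s)}_t$. So $g(t,X_t)=S^{(s)}_t$, and $N(g)<\infty$ by Lemma 2.3(a).

Now apply the case (AE) with zero data and barrier $g$. It gives a potential whose process is the smallest majorant of $g_t^*=S^{(s)}_{t-}$. That majorant is $S^{(s)}$. □

A solution of (1.2) with drift $G=\mathcal A(\cdot,u,Z)$ also solves the linear problem with $F=G-Au$. We call $v=u-w[F,\phi]$ its *potential part*.

**Lemma 2.10** *For $i=1,2$, consider solutions with drifts $G_i\in\mathcal V^*$, data $(\phi_i,L_i)$ with $\bar N(L_i)<\infty$, and potential parts $v_i$. Let $\gamma\ge0$ and $t\in[0,T]$.*

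*(a) We have*
$$E\Big[e^{\gamma t}|\delta u(t)|^2+\int_t^Te^{\gamma r}\big(\gamma|\delta u|^2+|\delta Z|^2\big)dr\Big]\le E\Big[e^{\gamma T}|\delta\phi|^2+2\int_t^Te^{\gamma r}\langle\delta G,\delta u\rangle dr\Big]+\mathcal R,$$
*where $\mathcal R=8e^{\gamma T}\bar N(|\delta L|)\big(N(v_1)+N(v_2)\big)$.*

*(b) Suppose that $L_1\le L_2$ and that $\mathcal E(y^+,y^-)=0$ for all $y\in V$. Then the same inequality holds with $\mathcal R=0$ and with $(\delta u)^+$, $1_{\{\delta u>0\}}\delta Z$, $(\delta\phi)^+$ in place of $\delta u$, $\delta Z$, $\delta\phi$.*

*Proof.* (a) We may assume $\bar N(|\delta L|)<\infty$. Let $z$ solve the linear problem with zero data and barrier $|\delta L|$, so that $N(z)\le2\bar N(|\delta L|)$. Put
$$L_1'=u_1\wedge(u_2+z),\qquad L_2'=u_2\wedge(u_1+z).$$
The fields $u_1,u_2,z$ have essential left limits along paths. Hence $(\bar L_i)_t\le(L_i')^*_t\le(u_i)^*_t$. By Lemma 2.7(b), $u_i$ solves its linear problem also with barrier $L_i'$ in reading (AE), whichever reading was used for $L_i$.

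Let $u_{i,n}$, $Z_{i,n}$ and $k_{i,n}=n(L_i'-u_{i,n})^+$ be the corresponding penalised approximations. Since $L_i'\le u_i$, Lemma 2.4(a) gives $e(k_{i,n})\le4N(v_i)^2$. Since $|L_1'-L_2'|\le z$, we have
$$\delta u_n\,\delta k_n\le z\,(k_{1,n}+k_{2,n}).$$
Apply Itô's formula to $e^{\gamma r}|\delta u_n|^2$. By Lemma 2.3(c) the penalty terms contribute at most $\mathcal R$.

Keep the term $2\mathcal E(\delta u_n,\delta u_n)$ on the left, and let $n\to\infty$ using weak lower semicontinuity. This gives the inequality for a.e. $t$, and right-continuity gives it for all $t$.

(b) Take $L_1'=u_1\wedge u_2$ and $L_2'=u_2$. Then $(\delta u_n)^+\delta k_n\le0$, and we use (2.6). We have $\delta u_n\to\delta u$ a.e. and in $\mathcal H$. Hence $(\delta u_n)^+\to(\delta u)^+$ weakly in $\mathcal V$, and $1_{\{\delta u_n>0,\,\delta u>0\}}\delta Z_n\to1_{\{\delta u>0\}}\delta Z$ weakly. Since $\mathcal E(y,y^+)=\mathcal E(y^+,y^+)$, lower semicontinuity applies as before. □

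### 2.5 Proof of Theorem 2.2

**Necessity.** Let $(u,Z,\eta)$ be a solution. By (A1), $F=\mathcal A(\cdot,u,Z)-Au\in\mathcal V^*$. Then $u=w+v$, where $w=w[F,\phi]$ and $v$ is a potential. So $u$ is càdlàg by Lemma 2.7(c). The constraint and Lemmas 2.4(b) and 2.6 give
$$\bar N(L)\le N(u)\le N(w)+N(v)\le C\big(\Theta+|u(0)|+\|u\|_{\mathcal V}+\|Z\|_{\mathcal H^m}\big)<\infty.$$
This also proves the left inequality in (2.3).

**Existence.** Suppose $\bar N(L)<\infty$. Put $\gamma=C_0+1$, and use the pairing $(G,u)_\gamma=E\int_0^Te^{\gamma t}\langle G,u\rangle dt$, with the corresponding norm $|\cdot|_\gamma$ on $\mathcal H$ and $\mathcal H^m$.

Let $\mathcal M\subset\mathcal V\times\mathcal V^*$ consist of all pairs $(u,G-\frac\gamma2u)$ such that $u$ solves the reflected problem with drift $G$ and data $(\phi,L)$. By Lemma 2.10(a), $\mathcal M$ is monotone. By Proposition 2.9, $\mathcal M+(\frac\gamma2-A)$ is onto $\mathcal V^*$. Since $\frac\gamma2-A$ is the Riesz map of an equivalent scalar product on $\mathcal V$, it follows that $\mathcal M$ is maximal monotone.

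Fix $z\in\mathcal H^m$ and put $\mathcal Bu=\frac\gamma2u-\mathcal A(\cdot,u,z)$. By (A1)–(A3), $\mathcal B:\mathcal V\to\mathcal V^*$ is continuous, bounded and monotone. Moreover, for each $u_0\in\mathcal V$,
$$(\mathcal Bu,u-u_0)_\gamma/\|u\|_{\mathcal V}\to\infty\quad\text{as }\|u\|_{\mathcal V}\to\infty.$$
By Browder's theorem [Z, Theorem 32.A], the sum of such an operator and a maximal monotone operator is onto. So $0\in\mathcal Mu+\mathcal Bu$ for some $u$. This means that the reflected problem with drift $\mathcal A(\cdot,u,z)$ has a solution $(u,Z,\eta)$.

For any two such solutions, corresponding to $z_1$ and $z_2$, Lemma 2.10(a) and (A2) give
$$|\delta u|_\gamma^2+|\delta Z|_\gamma^2\le\theta|\delta z|_\gamma^2. \tag{2.12}$$
Thus $z\mapsto Z$ is a well-defined contraction of $\mathcal H^m$. Its fixed point gives a solution of (1.2).

**Uniqueness.** For two solutions, (2.12) holds with $z_i=Z_i$. Hence $\delta u=0$ and $\delta Z=0$, and the equation gives $\eta_1=\eta_2$.

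**Estimates.** Let $(v^0,Z^0)$ solve the linear problem with zero data and barrier $L$. It also solves that problem with barrier $v^0$ in reading (AE). By Lemmas 2.3 and 2.4(a), and by (2.11),
$$\|v^0\|_{\mathcal V}+\|Z^0\|_{\mathcal H^m}\le CN(v^0)\le C\bar N(L).$$
Lemma 2.10(a), (A1) and (A3) give
$$\begin{aligned}\gamma|u-v^0|_\gamma^2+|Z-Z^0|_\gamma^2+c\|u\|^2_{\mathcal V}\le{}&C\Theta^2+C_0|u|_\gamma^2+\theta|Z|_\gamma^2\\&+C\|v^0\|_{\mathcal V}\big(\Theta+\|u\|_{\mathcal V}+|Z|_\gamma+\|v^0\|_{\mathcal V}\big).\end{aligned}$$
Since $\gamma>C_0$ and $\theta<1$, Young's inequality bounds $\|u\|_{\mathcal V}$ and $\|Z\|_{\mathcal H^m}$ by $C(\Theta+\bar N(L))$.

The same bound follows for $\|F\|_{\mathcal V^*}$, for $N(|w|)$, and by (2.11) for $N(v)$. Lemma 2.3(c) and right-continuity give $E\sup_t|u(t)|^2\le N(|u|)^2+E|\phi|^2$, which completes (2.3). Finally, (2.4) follows from Lemma 2.10(a), (A2) and the bounds on $N(v_i)$. □

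### 2.6 Comparison and examples

**Theorem 2.11 (Comparison theorem)** *Assume (A1)–(A3), and that $\mathcal E(y^+,y^-)=0$ for all $y\in V$, as in the model case. Suppose also that*
$$2\langle\mathcal A(t,v,z)-\mathcal A(t,v',z'),(v-v')^+\rangle\le C_0|(v-v')^+|^2+|1_{\{v>v'\}}(z-z')|^2. \tag{2.13}$$
*If two solutions have $\phi_1\le\phi_2$ and $L_1\le L_2$, then a.s. $u_1(t)\le u_2(t)$ for all $t$.*

*Proof.* Apply Lemma 2.10(b) with $\gamma=C_0$. □

**Remark (earlier results).** In the model case, the structure conditions of [ØSZ] and [QW] imply (A1)–(A3) by Young's inequality. Their solutions with zero boundary values are solutions in our sense, in reading (AE). Indeed, in [ØSZ] the measure $\eta$ has a density in $\mathcal H$, and in [QW] the fields $u$ and $L$ are quasi-continuous, hence continuous along paths. In both cases Lemma 2.7(b) gives $u^*=u$ and $L\le L^*\le u^*$, $\eta$-a.e. So the usual condition $\int(u-L)\,d\eta=0$ implies (iii).

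**Remark (continuity).** We have $\eta(\{t\}\times dx)=(u(t-)-u(t))\,dx$. The averages $\varepsilon^{-1}\int_0^\varepsilon u(t-r,X_r)dr$ converge to $u(t-,X_0)$ in $L^2(dx\,dP_x)$, so $u^*(t,\cdot)\ge u(t-)$ a.e. Condition (iii) therefore gives
$$u(t)\le u(t-)\le u(t)\vee\bar L(t,\cdot).$$
In particular, $u$ is continuous in $K$ whenever $L$ is continuous in $(t,x)$ and $L(T)\le\phi$.

**Example (a moving barrier).** In the model case with $D=\mathbb R^d$, let $L(t,\cdot)$ be the indicator of the unit ball centred at $c_t=(t-T/2)^+\chi\,e_1$, where $\chi\ge0$ is $\mathcal F_{T/2}$-measurable. Then $N(L)^2$ is the expected volume of the unit neighbourhood of the curve $c-W$.

This volume lies between constant multiples of $|c_T-W_T|$ and $(1+\chi)(1+\sup_{t\le T}|W_t|)^d$. So (1.2) is solvable exactly when $E\chi<\infty$. Since every $L(t,\cdot)$ is a translate of one function, no translation invariant norm of the time sections can decide solvability.

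**Example (a thin barrier).** In the model case with $D=\mathbb R^2$, let $L=1$ on a fixed segment and $L=-\infty$ elsewhere. Then $N(L)=0<N_\sharp(L)<\infty$. Reading (AE) does not see this barrier, while reading (QE) gives a well-posed problem of Signorini type.

## 3 Connection with optimal stopping

The solution is the value of a stopping problem in which both $B$ and $X$ are observed. For quasi-continuous barriers a representation of this type is given in [QW, Section 5].

**Theorem 3.1** *Let $(u,Z,\eta)$ be the solution in Theorem 2.2. Suppose that $F=\mathcal A(\cdot,u,Z)-Au$ belongs to $\mathcal H$, as it does for semilinear Lipschitz drifts with free term in $\mathcal H$. Then for $s<T$, $Q_s$-a.s.,*
$$u(s,X_s)=\operatorname*{ess\,sup}_\tau E_{Q_s}\Big[\int_s^{\tau\wedge T}F(r,X_r)dr+\bar L_\tau1_{\{\tau\le T\}}+\phi(X_T)1_{\{\tau=\infty\}}\,\Big|\,\mathcal G^s_s\Big],$$
*where $\tau$ ranges over the predictable times with values in $(s,T]\cup\{\infty\}$.*

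*Proof.* For $w=w[F,\phi]$ we have $w(t,X_t)=E_{Q_s}[\phi(X_T)+\int_t^TF(r,X_r)dr|\mathcal G_t^s]$. On $\{\tau\le T\}$, $w_\tau^*$ is the corresponding conditional expectation given $\mathcal G^s_{\tau-}$. So the conditional expectation in the theorem equals
$$w(s,X_s)+E_{Q_s}[H_\tau1_{\{\tau\le T\}}|\mathcal G_s^s].$$
Setting $\tau=\infty$ on $\{H_\tau<0\}$ gives another predictable time, so $H$ may be replaced by $H^+$ in the supremum. Now apply Proposition 2.9. □

## 4 Application to harvesting at an irregular price

We work in the model case and in reading (AE). Generalising (1.1), let
$$dY=[\operatorname{div}(a\nabla Y)+\alpha Y-\xi Y]\,dt+(\sigma\nabla Y+\beta Y)\cdot dB,\qquad0\le Y(0)=y_0\in K. \tag{4.1}$$
Here $a,\sigma,\alpha,\beta$ are bounded fields of the appropriate dimensions, with $2a-\sigma^\top\sigma$ uniformly positive definite. A control is a bounded field $\xi\ge0$, and no common bound is imposed. Singular strategies are thus approached through maximising sequences.

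Equation (4.1) has a unique solution in $\mathcal W$ [PR]. It is nonnegative by (2.6). Since $-\xi Y^2\le0$, Itô's formula bounds $\sup_tE|Y(t)|^2$ uniformly in $\xi$. The performance is
$$J(\xi)=E\Big[\int_0^T\!\!\int_D\big(f(t,x,Y)+h\xi Y\big)dx\,dt+\int_Dg(x,Y(T))\,dx\Big].$$
The price $h\ge0$ is any field with $N(h)<\infty$. The functions $f$ and $g$ are measurable and vanish at $y=0$. Their derivatives $f_y,g_y$ are uniformly Lipschitz in $y$ and square integrable at $y=0$.

Given $\xi$, let $(p,q,\eta)$ solve the adjoint equation, which is (1.2) with
$$\mathcal A(t,p,q)=\operatorname{div}(a^\top\nabla p-\sigma^\top q)+\alpha p+\beta\cdot q+f_y(Y),\qquad\phi=g_y(Y(T)),\qquad L=h.$$
Conditions (A1)–(A3) and (2.13) follow from Young's inequality. Define
$$\Gamma(\xi)=E\int_0^T\!\!\int_D(p-h)\,\xi Y\,dx\,dt+E\int Y^*d\eta .$$
Both terms are nonnegative. The first vanishes when we harvest only where $p=h$. The second vanishes when $\eta$ acts only where the stock is exhausted.

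**Theorem 4.1 (Maximum principle)** *The value $\sup J$ is finite. Put $\varepsilon(\xi)=\sup J-J(\xi)$.*

*(a) There is a constant $C$, independent of $\xi$, such that $\Gamma(\xi)\le\varepsilon(\xi)+C\sqrt{\varepsilon(\xi)}$.*

*(b) If $f$ and $g$ are concave in $y$, then $\varepsilon(\xi)\le\Gamma(\xi)$. In that case a sequence $(\xi_n)$ is maximising if and only if $\Gamma(\xi_n)\to0$.*

*Proof.* Fix $\xi$. For a control $\xi'$ with state $Y'$ define the linearised performance
$$J_0(\xi')=E\Big[\int_0^T\langle f_y(Y)+h\xi',Y'\rangle dt+\langle\phi,Y'(T)\rangle\Big].$$

*Step 1: duality.* For an elementary $w$ with $dw=G\,dt+\zeta\,dB$, the product rule gives
$$\langle p(0),w(0)\rangle=E\Big[\langle\phi,w(T)\rangle+\int_0^T\big(\langle\mathcal A(t,p,q),w\rangle-\langle G,p\rangle-\langle q,\zeta\rangle\big)dt+\int w\,d\eta\Big].$$
Take elementary $w_j\to Y'$ as in Lemma 2.4(b). By Lemma 2.5 they form a Cauchy sequence in $L^1(dP\,d\eta)$, and by Lemma 2.7(b) their limit is $(Y')^*$. Hence
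$$\langle p(0),y_0\rangle=J_0(\xi')+E\iint(p-h)\xi'Y'\,dx\,dt+E\int(Y')^*d\eta\ \ge\ J_0(\xi'). \tag{4.2}$$

*Step 2: there is no duality gap.* Let $(p_n,q_n)$ solve the equation with drift $\mathcal A+n(h-p_n)^+$, terminal value $\phi$ and barrier $-\infty$. Its potential part is zero, so $p_n\in\mathcal W$. Put $k_n=n(h-p_n)^+$ and $\xi_n'=n1_{\{p_n<h\}}$. Since $k_n+\xi_n'p_n=\xi_n'h$, the product rule gives $J_0(\xi_n')=\langle p_n(0),y_0\rangle$.

By Proposition 2.9 and Lemma 2.6 there is $w\in\mathcal W$ with $w\ge h$. Then $k_n(p_n-w)\le0$. Itô's formula for $e^{\gamma t}|p_n-w|^2$, with (A1) and (A3), bounds $(p_n,q_n)$ in $\mathcal V\times\mathcal H^m$ as in Section 2.5.

Write $p_n=w_n+Uk_n$, where $w_n=w[\mathcal A(\cdot,p_n,q_n)-Ap_n,\phi]$ is bounded in $\mathcal W$. By Lemma 2.4, $e(k_n)\le4N(h-w_n)^2$ is bounded. Pass to a weakly convergent subsequence. Since $\mathcal A$ is affine, Lemma 2.5 shows that the limit $\tilde p$ satisfies Definition 2.1(i), with $\tilde p(0)\le\lim p_n(0)$.

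Also $p_n\ge h-k_n/n$, so $\tilde p\ge h$ by (2.7). Now $\tilde p$ is a solution for the barrier $\tilde p$, and Theorem 2.11 gives $p(0)\le\tilde p(0)$. Together with (4.2), this proves
$$\sup J_0=\langle p(0),y_0\rangle,\qquad\Gamma(\xi)=\sup J_0-J_0(\xi). \tag{4.3}$$

*Step 3: convex perturbation.* For $\lambda\in(0,1]$, the process $Y_\lambda=(1-\lambda)Y+\lambda Y'$ is the state of the bounded control
$$\xi_\lambda=\big((1-\lambda)\xi Y+\lambda\xi'Y'\big)/Y_\lambda,\qquad0/0=0.$$
By Taylor's formula and the uniform bound on the states,
$$\big|J(\xi_\lambda)-J(\xi)-\lambda\big(J_0(\xi')-J_0(\xi)\big)\big|\le C\lambda^2.$$
Taking $\lambda=1$ shows that $\sup J<\infty$. By (4.3), $\Gamma(\xi)\le\varepsilon(\xi)/\lambda+C\lambda$, and optimising over $\lambda\in(0,1]$ proves (a).

If $f$ and $g$ are concave, then $J(\xi')-J(\xi)\le J_0(\xi')-J_0(\xi)\le\Gamma(\xi)$, which proves (b). □

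The quantity $\Gamma$ is a duality gap in the sense of Frank and Wolfe [FW], and its two terms resemble the complementarity conditions in Bertucci's mean field games of stopping [B]. Theorem 4.1 complements the singular maximum principles of [ØSZ] and [HLT], and does not contain them: it needs linear dynamics and has no cost of effort. In return it requires no regularity of the price, no joint concavity of the Hamiltonian, and no existence of an optimal control.

## References

[B] C. Bertucci: Optimal stopping in mean field games, an obstacle problem approach. *J. Math. Pures Appl.* 120 (2018), 165–194.

[DM] C. Dellacherie and P.-A. Meyer: *Probabilities and Potential*, and *Probabilities and Potential B*. North-Holland, 1978 and 1982.

[DMZ] L. Denis, A. Matoussi and J. Zhang: The obstacle problem for quasilinear stochastic PDEs: analytical approach. *Ann. Probab.* 42 (2014), 865–905.

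[E] N. El Karoui: Les aspects probabilistes du contrôle stochastique. Lecture Notes in Mathematics 876, Springer, 1981.

[EKPPQ] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez: Reflected solutions of backward SDE's, and related obstacle problems for PDE's. *Ann. Probab.* 25 (1997), 702–737.

[FHQ] G. Fu, U. Horst and J. Qiu: Maximum principle for quasi-linear reflected backward SPDEs. arXiv:1604.02425.

[FOT] M. Fukushima, Y. Oshima and M. Takeda: *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.

[FW] M. Frank and P. Wolfe: An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956), 95–110.

[G] R. K. Getoor: *Excessive Measures*. Birkhäuser, 1990.

[HLT] Y. Hu, G. Liu and S. Tang: Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions. arXiv:2610.01545.

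[K1] T. Klimsiak: Reflected BSDEs and the obstacle problem for semilinear PDEs in divergence form. *Stochastic Process. Appl.* 122 (2012), 134–169.

[K2] T. Klimsiak: Obstacle problem for evolution equations involving measure data and operator corresponding to semi-Dirichlet form. arXiv:1612.07274.

[MP] F. Mignot and J.-P. Puel: Inéquations d'évolution paraboliques avec convexes dépendant du temps. *Arch. Rational Mech. Anal.* 64 (1977), 59–91.

[MS] A. Matoussi and L. Stoica: The obstacle problem for quasilinear stochastic PDE's. *Ann. Probab.* 38 (2010), 1143–1179.

[ØPZ] B. Øksendal, F. Proske and T. Zhang: Backward stochastic partial differential equations with jumps and application to optimal control of random jump fields. *Stochastics* 77 (2005), 381–399.

[ØSZ] B. Øksendal, A. Sulem and T. Zhang: Singular control and optimal stopping of SPDEs, and backward SPDEs with reflection. Preprint, University of Oslo, 2012; *Math. Oper. Res.* 39 (2014), 464–486.

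[P1] M. Pierre: Problèmes d'évolution avec contraintes unilatérales et potentiels paraboliques. *Comm. Partial Differential Equations* 4 (1979), 1149–1197.

[P2] M. Pierre: Parabolic capacity and Sobolev spaces. *SIAM J. Math. Anal.* 14 (1983), 522–533.

[PR] C. Prévôt and M. Röckner: *A Concise Course on Stochastic Partial Differential Equations*. Lecture Notes in Mathematics 1905, Springer, 2007.

[PX] S. Peng and M. Xu: The smallest $g$-supermartingale and reflected BSDE with single and double $L^2$ obstacles. *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005), 605–630.

[Q] J. Qiu: Weak solution for fully nonlinear stochastic Hamilton–Jacobi–Bellman equations. arXiv:1410.6967.

[QW] J. Qiu and W. Wei: On the quasi-linear reflected backward stochastic partial differential equations. *J. Funct. Anal.* 267 (2014), 3598–3656.

[YT] Z. Yang and S. Tang: Dynkin game of stochastic differential equations with random coefficients and associated backward stochastic partial differential variational inequality. *SIAM J. Control Optim.* 51 (2013), 64–95.

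[Z] E. Zeidler: *Nonlinear Functional Analysis and its Applications II/B*. Springer, 1990.
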